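\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Px}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Fx}{\mathbb{F}}
\newcommand{\FxM}{\mathbb{F}^{\rm M}}
\newcommand{\FM}{\mathcal{F}^{\rm M}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\idc}{\mathbf{1}}
\newcommand{\Wo}{W^{o,\tau}}
\newcommand{\WM}{W^{\rm M}}
\newcommand{\UM}{\Upsilon^{\rm M}}
\newcommand{\lM}{\lambda^{\rm M}}
\newcommand{\mM}{\mu^{\rm M}}

\title{A Variational Proof for Risk-Sensitive Credit Portfolio\\
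Optimization under Partial Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the finite horizon risk-sensitive portfolio problem of Bo,
Liao and Yu, in which defaults are contagious and the market regime is a hidden
Markov chain with countably many states. The drifts are bounded, the default
intensities are positive and bounded, the volatility is constant and diagonal,
and the risk sensitivity is positive. We give a short proof of their main
result: the associated quadratic BSDE with jumps has exactly one bounded
solution, and the maximizer of its driver is the unique optimal portfolio. One
inequality shows that the cost is coercive on a Hilbert space of portfolio
proportions. A minimizer therefore exists, and the logarithm of its conditional
cost solves the BSDE. The same inequality yields admissibility. The proof uses
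no truncated equations, no results from BSDE theory and no convex duality.
\end{abstract}

\section{Introduction}\label{sec:intro}

A risk-sensitive investor weighs the growth of her wealth against its
fluctuations, and her optimal portfolio is often described by a nonlinear
backward equation. Among the works in this direction, Bielecki and
Pliska~\cite{BP} develop the criterion for dynamic asset management; Nagai and
Peng~\cite{NP} allow unobserved factors; Hu, Imkeller and M\"uller~\cite{HIM}
solve the closely related power utility problem by a quadratic BSDE; Jiao,
Kharroubi and Pham~\cite{JKP} treat multiple defaults by a recursive system of
BSDEs; Bo, Liao and Yu~\cite{BLY19} combine default contagion with an observable
chain of countably many regimes.

The present paper concerns the sequel \cite{BLY}, where the chain is hidden and
each price is observed only until its default. The main result there consists of
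the existence of a bounded solution to a quadratic BSDE with jumps
(Theorem~5.12), the optimality of the resulting portfolio (Theorem~6.1), and the
uniqueness of both (Proposition~6.2). For existence, the authors truncate the
driver, prove uniform estimates and a comparison result for the truncated
equations, and pass from weak to strong convergence by the method of
Kobylanski~\cite{Koby}. For admissibility, they combine estimates for BMO
martingales with an induction over the assets.

There is an older route in the opposite direction, from an optimal strategy to a
BSDE, and we follow its outline. The closest work is that of
Nutz~\cite{Nutz10,Nutz12}, who shows for power utility in a semimartingale market
that an optimal strategy produces a solution of the Bellman BSDE; our process
$e^Y$ is his opportunity process. Lim and Quenez~\cite{LQ} take this route for a
single default under partial information, with a utility exponent in $(0,1)$.
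Bordigoni, Matoussi and Schweizer~\cite{BMS} and Jeanblanc, Matoussi and
Ngoupeyou~\cite{JMN} likewise obtain quadratic BSDEs from the optimizer of a
robust control problem. In \cite{Nutz10,Nutz12,LQ}, the value process is built
by dynamic programming, and the existence of the optimizer is assumed or
imported from duality theory, as in Kramkov and Schachermayer~\cite{KS}. Primal
existence proofs are also known; see R\'asonyi~\cite{Ras} and the references
there. The one in \cite{Ras} works with terminal wealths and relies on a closure
theorem for stochastic integrals to recover a strategy.

In the model of \cite{BLY}, all of these tools can be dispensed with. Our proof
rests on the inequality
\begin{equation}\label{eq:key0}
1+\Ex\Big[\int_u^T|\pi(s)|^2ds\,\Big|\,\FM_u\Big]\le K_0\,J(\pi;u),
\end{equation}
where $\pi$ is any vector of portfolio proportions, $\FM_u$ is the market
information and $J(\pi;u)$ is the remaining cost at time $u$. It follows from
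H\"older's inequality, and it simplifies the argument in two places.
\begin{itemize}
\item[(i)] \emph{Existence.} The cost is convex in $\pi$, and \eqref{eq:key0}
makes it coercive on a Hilbert space. So it has a minimizer $\hat\pi$, by weak
compactness. We then define $Y(u)=\ln J(\hat\pi;u)$. The drift of $Y$ must be the
driver of the BSDE, since otherwise the maximizer of the driver would cost less
than $\hat\pi$. This last comparison is the policy improvement principle; compare
\cite[Lemmas 3.5 and 3.7]{Nutz12}.
\item[(ii)] \emph{Admissibility and uniqueness.} For every strategy of finite
cost, \eqref{eq:key0} dominates the relevant stochastic exponential by a true
martingale. This replaces the induction over the assets. The verification
argument, which is of the usual kind (see \cite{HIM} and
\cite[Section 5]{Nutz12}), then gives uniqueness as well.
\end{itemize}
The results are Theorem~\ref{thm:exist}, Theorem~\ref{thm:opt} and
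Proposition~\ref{prop:unique}. They hold under the assumptions of \cite{BLY},
recalled in Section~\ref{sec:model}, and for every positive risk sensitivity. We
take from \cite{BLY} the model, the reference measure and the form of the BSDE,
but none of its results. In particular, we prove the martingale representation
for the market filtration. Apart from weak compactness in Hilbert space, we use
only standard stochastic calculus, for which we refer to \cite{JS}.

Section~\ref{sec:model} describes the market, and Section~\ref{sec:mrt} treats
filtering and martingale representation. Section~\ref{sec:control} states the
control problem and its BSDE. The BSDE is solved in Section~\ref{sec:bsde}.
Optimality and uniqueness follow in Section~\ref{sec:opt}.
Appendix~\ref{app} justifies the change of measure.

\section{The market model}\label{sec:model}

All processes are defined on a finite interval $[0,T]$ and on a space
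$(\Omega,\mathcal F,\Fx,\Px)$ satisfying the usual conditions. The market has a
bond with constant rate $r\ge0$ and $n$ defaultable assets. Its ingredients are
the following.
\begin{itemize}
\item \emph{Regimes.} The unobserved regime $I$ is an adapted c\`adl\`ag Markov
chain on a finite or countable set $S_I$. In regime $k$ and default state
$z\in\{0,1\}^n$, asset $i$ has drift $\mu_i(k)$ and default intensity
$\lambda_i(k,z)$.
\item \emph{Defaults.} Asset $i$ defaults at the stopping time
$\tau_i\in[0,T]\cup\{\infty\}$, and $H_i(u)=\idc_{\{\tau_i\le u\}}$. The initial
state $H(0)$ is deterministic, and no two of the $H_i$ jump together. We put
\[
a_i(u)=1-H_i(u-),\qquad \mu_i(u)=\mu_i(I(u-)),\qquad
\lambda_i(u)=\lambda_i(I(u-),H(u-)).
\]
Each $\Upsilon_i=H_i-\int_0^\cdot a_i\lambda_i\,ds$ is a $(\Px,\Fx)$-martingale.
\item \emph{Prices.} With an $n$-dimensional $\Fx$-Brownian motion $W$ and a
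constant matrix $\sigma={\rm diag}(\sigma_1,\dots,\sigma_n)$, $\sigma_i>0$, the
prices satisfy
$d\tilde P_i(u)=\tilde P_i(u-)\{\mu_i\,du+\sigma_i\,dW_i-d\Upsilon_i\}$.
\end{itemize}
The investor sees prices and defaults. Equivalently, she sees $H$ and the
processes
\[
\Wo_i(u)=W_i(u\wedge\tau_i)+\int_0^u a_i\,\sigma_i^{-1}(\mu_i+\lambda_i)\,ds,
\qquad i=1,\dots,n.
\]
We write $\FxM=(\FM_u)_{u\in[0,T]}$ for the usual augmentation of the filtration
generated by $(\Wo,H)$. The standing assumption is:
\begin{itemize}
\item[({\bf H})] There is a constant $C$ such that $\lambda_i(k,z)>0$ and
$\lambda_i(k,z)+|\mu_i(k)|\le C$ for all $i,k,z$.
\end{itemize}
The positive lower bound on $\lambda_i+|\mu_i|$ that is also imposed in
\cite{BLY} will not be needed.

\section{Filtering and martingale representation}\label{sec:mrt}

As in \cite{BLY}, we pass to a reference measure under which the observations
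have no drift and every surviving asset has unit intensity. With $\Ec$ denoting
the stochastic exponential, set $d\Px^*/d\Px=\Ec(\Gamma)_T$, where
\begin{equation}\label{eq:Gamma}
\Gamma=-\sum_{i=1}^n\int_0^\cdot a_i\sigma_i^{-1}(\mu_i+\lambda_i)\,dW_i
+\sum_{i=1}^n\int_0^\cdot(\lambda_i^{-1}-1)\,d\Upsilon_i .
\end{equation}
The following form of Girsanov's theorem is checked in Appendix~\ref{app}.

\begin{lemma}\label{lem:Pstar}
$\Px^*$ is a probability measure equivalent to $\Px$, and
$d\Px/d\Px^*\in L^2(\Px^*)$. The processes $\Wo_i$ and
$\Upsilon_i^*=H_i-\int_0^\cdot a_i\,ds$ are square integrable
$(\Px^*,\Fx)$-martingales, hence also $(\Px^*,\FxM)$-martingales.
\end{lemma}

From now on, martingales, stopping times and predictability refer to $\FxM$, and
``a.e.''\ refers to $d\Px\otimes du$. Integrands against $\Wo_i$ or
$\Upsilon_i^*$ are irrelevant where $a_i=0$, and we always set them to zero
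there. Since $\Ex^*\int\idc_D\,dH_i=\Ex^*\int\idc_D\,a_i\,du$ for predictable
sets $D$, we have, for each $t\in[0,T]$:
\begin{itemize}
\item[({\bf N})] A predictable property holds at time $\tau_i$, almost surely on
$\{t<\tau_i\le T\}$, if and only if it holds a.e.\ on
$\{a_i=1\}\cap((t,T]\times\Omega)$.
\end{itemize}
Let $L_t^2$ be the space of predictable $\R^n$-valued $Z$ with
$\Ex^*\int_t^T|Z|^2du<\infty$.

The proof of the next theorem combines the classical exponential argument for
Brownian motion \cite[Chapter V]{RY} with the explicit formula for a single jump
\cite{CM}. As in \cite[Lemma 3.3]{BLY}, the representations for the separate
assets are then multiplied.

\begin{theorem}\label{thm:rep}
Assume {\rm({\bf H})}.
\begin{itemize}
\item[\rm(i)] Every $\eta\in L^2(\FM_T,\Px^*)$ equals
$\Ex^*[\eta]+\int_0^TZ^\top d\Wo+\int_0^TV^\top d\Upsilon^*$ for some
$Z,V\in L_0^2$. In particular, $\FM_0$ is trivial.
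\item[\rm(ii)] Every semimartingale $Y$ on $[t,T]$ with bounded jumps has a
unique decomposition
\begin{equation}\label{eq:dec}
Y=Y(t)+A+\int_t^\cdot Z^\top d\Wo+\int_t^\cdot V^\top d\Upsilon^*,
\end{equation}
where $A,Z,V$ are predictable, $A$ has finite variation, $A(t)=0$,
$\int_t^T|Z|^2du<\infty$ a.s., and $V$ is bounded.
\end{itemize}
\end{theorem}

\begin{proof}
(i) We allow complex values. By the It\^o isometry, the variables having the
stated form constitute a closed subspace $\mathcal R$ of $L^2(\Px^*)$. Take real
step functions $\phi_i$ and bounded Borel functions $F_i$ on
$[0,T]\cup\{\infty\}$. Let $g_i$ solve $g_i'=g_i-F_i$ on $[0,T]$ with
$g_i(T)=F_i(\infty)$, and put
\[
B_i=\exp\Big(\sqrt{-1}\int_0^\cdot\phi_i\,d\Wo_i
+\frac12\int_0^{\cdot\wedge\tau_i}\phi_i^2\,ds\Big),\qquad
D_i=F_i(\tau_i)H_i+g_i\,(1-H_i).
\]
Then $dB_i=\sqrt{-1}\,\phi_iB_i\,d\Wo_i$, $dD_i=(F_i-g_i)\,d\Upsilon_i^*$ and
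$D_i(T)=F_i(\tau_i)$. These $2n$ bounded processes have pairwise vanishing
covariations, so the product rule gives $\prod_iB_i(T)D_i(T)\in\mathcal R$.
Absorbing $\exp(\frac12\int_0^{T\wedge\tau_i}\phi_i^2ds)$ into $F_i(\tau_i)$, we
see that $\mathcal R$ contains all variables
\[
\prod_{i=1}^nF_i(\tau_i)\exp\Big(\sqrt{-1}\int_0^T\phi_i\,d\Wo_i\Big).
\]
This family is stable under products and conjugation and generates $\FM_T$ up to
null sets. Its span is dense in $L^2(\FM_T,\Px^*)$ by the monotone class theorem.

(ii) A semimartingale with bounded jumps is special, and the local martingale in
its canonical decomposition has bounded jumps \cite[I.4.24]{JS}. We use this
under $\Px^*$ and apply (i) to that local martingale after localization. Its jump
at $\tau_i$ is $V_i(\tau_i)$, so $V$ is bounded a.e.\ by ({\bf N}). Uniqueness
follows from that of the canonical decomposition and the It\^o isometry.
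\end{proof}

Let $\mM_i$ and $\lM_i$ be predictable versions of $\Ex[\mu_i(u)|\FM_u]$ and
$\Ex[\lambda_i(u)|\FM_u]$, with $|\mM_i|\le C$ and $0<\lM_i\le C$. In terms of
the filter $p_k^{\rm M}(u)=\Px(I(u)=k|\FM_u)$, they agree a.e.\ with
$\sum_k\mu_i(k)p_k^{\rm M}(u)$ and $\sum_k\lambda_i(k,H(u))p_k^{\rm M}(u)$. Put
$b_i=\sigma_i^{-1}(\mM_i+\lM_i)$. By the tower property, the innovations
\[
\WM_i=\Wo_i-\int_0^\cdot a_ib_i\,ds,\qquad \UM_i=H_i-\int_0^\cdot a_i\lM_i\,ds
\]
are $\Px$-martingales.

\begin{lemma}\label{lem:rho}
The density process $\rho(u)=\Ex^*[d\Px/d\Px^*|\FM_u]$ is
\[
\rho=\Ec\Big(\sum_{i=1}^n\int_0^\cdot b_i\,d\Wo_i
+\sum_{i=1}^n\int_0^\cdot(\lM_i-1)\,d\Upsilon_i^*\Big).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:Pstar} and Theorem~\ref{thm:rep}(i), $\rho(0)=1$ and
$d\rho=\rho_-(\alpha^\top d\Wo+\beta^\top d\Upsilon^*)$ for some predictable
$\alpha,\beta$. By Girsanov's theorem, under $\Px$ the process $\Wo_i$ has drift
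$a_i\alpha_i$ and $H_i$ has intensity $a_i(1+\beta_i)$. Now compare with the
innovations.
\end{proof}

\begin{remark}
The representation under $\Px$ in \cite[Theorem 3.2]{BLY} follows at once. If $Y$
is a square integrable $\Px$-martingale with bounded jumps, rewrite
\eqref{eq:dec} in terms of $\WM$ and $\UM$. The remaining term is a predictable
local martingale of finite variation, so it vanishes. Moreover, $V$ is bounded
and $\Ex\int_t^T|Z|^2du\le\Ex[[Y]_T]<\infty$.
\end{remark}

\section{The control problem and its BSDE}\label{sec:control}

Fix the initial time $t\in[0,T]$ and the risk sensitivity $\theta>0$, and put
$\gamma=\theta/2$ and $U=(-\infty,1)^n$.

\begin{definition}
A \emph{strategy} is a predictable $U$-valued process $\pi$ on $(t,T]$ such that
$\pi_i=0$ where $a_i=0$, and $\int_t^T|\pi|^2du<\infty$ a.s. It is
\emph{regular} if $\sum_i\int_t^Ta_i\lM_i(1-\pi_i)^{-\gamma}du<\infty$ a.s.
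\end{definition}

Here $\pi_i$ is the proportion of wealth held in asset $i$. The wealth equation
\[
dX^\pi(u)=X^\pi(u-)\Big\{r\,du+\sum_{i=1}^n\pi_i
\big[(\mu_i-r)\,du+\sigma_i\,dW_i-d\Upsilon_i\big]\Big\},\qquad X^\pi(t)=1,
\]
has a unique solution. It is positive, and it is given by
\begin{equation}\label{eq:logX}
d\ln X^\pi=r\,du+\sum_{i=1}^n\Big\{\sigma_i\pi_i\,d\WM_i
+\big[(\mM_i+\lM_i-r)\pi_i-\tfrac12\sigma_i^2\pi_i^2\big]du
+\ln(1-\pi_i)\,dH_i\Big\}.
\end{equation}
For a fixed bounded $\FM_T$-measurable variable $\chi$, define the costs, with
values in $(0,\infty]$,
\[
J(\pi;u)=\Ex\Big[e^\chi\Big(\frac{X^\pi(T)}{X^\pi(u)}\Big)^{-\gamma}
\Big|\,\FM_u\Big],\qquad J(\pi)=\Ex[J(\pi;t)].
\]
The risk-sensitive problem is the case $\chi=0$. Indeed, with $t=0$ and initial
capital $x$, the investor maximizes
\begin{equation}\label{eq:crit}
-\frac2\theta\ln\Ex\big[(xX^\pi(T))^{-\theta/2}\big]=\ln x-\frac2\theta\ln J(\pi).
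\end{equation}
The problem started at a later time $t$ from $(p^{\rm M}(t),H(t))=(p,z)$ is the
same problem with horizon $T-t$, initial law $p$ for $I$, and $H(0)=z$.

The BSDE of \cite{BLY}, with terminal value $\chi$, is
\begin{equation}\label{eq:bsde}
dY(u)=f(u,Z(u),V(u))\,du+Z(u)^\top d\Wo(u)+V(u)^\top d\Upsilon^*(u),
\qquad Y(T)=\chi,
\end{equation}
on $[t,T]$. Its driver is $f(u,\xi,v)=\sup_{\pi\in U}h(\pi;u,\xi,v)$, where
\begin{align}\label{eq:h}
h(\pi;u,\xi,v)=\gamma r+\sum_{i=1}^na_i\Big\{&-b_i\xi_i+v_i
+\gamma(\mM_i+\lM_i-r)\pi_i-\frac\gamma2\sigma_i^2\pi_i^2\notag\\
&-\frac12(\gamma\sigma_i\pi_i-\xi_i)^2+\lM_i-\lM_i(1-\pi_i)^{-\gamma}e^{v_i}\Big\}.
\end{align}
A \emph{bounded solution} consists of a bounded adapted c\`adl\`ag $Y$ and
predictable $Z,V$ with $\int_t^T(|Z|^2+|V|^2+|f(u,Z,V)|)du<\infty$ a.s.\ that
satisfy \eqref{eq:bsde}. Then $V$ is bounded by ({\bf N}), because
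$V_i(\tau_i)=\Delta Y(\tau_i)$. So a bounded solution is of the form
\eqref{eq:dec}.

In the rest of this section, $Y$ is any process of the form \eqref{eq:dec}. We
abbreviate $h(\pi;u,Z(u),V(u))$ to $h(\pi)$ and $f(u,Z(u),V(u))$ to $f$.

\begin{lemma}\label{lem:driver}
There is a unique maximizer $\pi^*$ of $h$ with $\pi_i^*=0$ where $a_i=0$, and it
is a regular strategy. Moreover, for some constants $K,\kappa>0$,
\begin{equation}\label{eq:fbound}
-K(1+|Z|^2)\le f\le K-\kappa|Z|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Where $a_i=1$, the derivative of $h$ in $\pi_i$ is continuous and strictly
decreasing from $+\infty$ to $-\infty$ on $(-\infty,1)$. Its zero $\pi_i^*$ is
predictable, since $\pi_i^*>y$ exactly when the derivative at $y$ is positive.
The quadratic form
$\frac\gamma2\sigma_i^2\pi_i^2+\frac12(\gamma\sigma_i\pi_i-\xi_i)^2$ in
$(\pi_i,\xi_i)$ is positive definite, so it absorbs the linear terms in
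\eqref{eq:h}. As $V$ is bounded, we obtain
\[
-K(1+|Z|^2)\le h(0)\le h(\pi^*)\le
K-\kappa\Big\{|Z|^2+|\pi^*|^2+\sum_{i=1}^na_i\lM_i(1-\pi_i^*)^{-\gamma}\Big\}.
\]
This gives \eqref{eq:fbound}. It also shows that the expression in braces is
a.s.\ integrable in time.
\end{proof}

For predictable $\alpha,\beta$ with
$\sum_i\int_t^Ta_i(\alpha_i^2+\lM_ie^{\beta_i})du<\infty$ a.s., let
\begin{equation}\label{eq:N}
N[\alpha,\beta]=\exp\sum_{i=1}^n\int_t^\cdot\Big\{\alpha_i\,d\WM_i+\beta_i\,dH_i
-a_i\big[\tfrac12\alpha_i^2+\lM_i(e^{\beta_i}-1)\big]ds\Big\}.
\end{equation}
This is the stochastic exponential of
$\sum_i\int_t^\cdot\{\alpha_i\,d\WM_i+(e^{\beta_i}-1)\,d\UM_i\}$. It is thus a
positive $\Px$-local martingale, and in particular a $\Px$-supermartingale. For a
regular strategy $\pi$, we put
\begin{align*}
N^\pi&=N\big[Z-\gamma\sigma\pi,\ V-\gamma\ln(1-\pi)\big],\\
\Lambda^\pi&=\sum_{i=1}^n\int_t^\cdot\Big\{(b_i-\gamma\sigma_i\pi_i+Z_i)\,d\Wo_i
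+\big[\lM_i(1-\pi_i)^{-\gamma}e^{V_i}-1\big]d\Upsilon_i^*\Big\},
\end{align*}
where the logarithm acts on each component. Regularity is exactly the condition
for $\Lambda^\pi$ to be defined.

\begin{lemma}\label{lem:fact}
For every regular strategy $\pi$,
\begin{equation}\label{eq:fact}
e^{Y}(X^\pi)^{-\gamma}=e^{Y(t)}N^\pi\exp\Big(A-\int_t^\cdot h(\pi)\,ds\Big),
\qquad \Ec(\Lambda^\pi)=\frac{\rho}{\rho(t)}\,N^\pi .
\end{equation}
\end{lemma}

\begin{proof}
Take logarithms. Insert $d\Wo_i=d\WM_i+a_ib_i\,du$ and
$d\Upsilon_i^*=dH_i-a_i\,du$ into \eqref{eq:dec}, and use \eqref{eq:logX} and
\eqref{eq:N}. In $Y-\gamma\ln X^\pi-\ln N^\pi$, the $d\WM_i$ and $dH_i$ terms
cancel, and what remains is $dA-h(\pi)\,du$. For the second identity, let
$(\alpha,\beta)$ be the arguments of $N^\pi$. By Lemma~\ref{lem:rho}, the
logarithms of both sides have the differential
\[
\sum_{i=1}^n\Big\{(b_i+\alpha_i)\,d\Wo_i+\ln(\lM_ie^{\beta_i})\,dH_i
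-a_i\big[\tfrac12(b_i+\alpha_i)^2+\lM_ie^{\beta_i}-1\big]du\Big\}.\qedhere
\]
\end{proof}

\begin{definition}[{\cite[Definition 4.1]{BLY}}]\label{def:adm}
Given a bounded solution of \eqref{eq:bsde}, a strategy $\pi$ is
\emph{admissible} if it is regular and $\Ec(\Lambda^\pi)$ is a
$\Px^*$-martingale.
\end{definition}

By \eqref{eq:fact} and Bayes' rule, a regular strategy is admissible if and only
if $N^\pi$ is a $\Px$-martingale.

\section{Existence for the quadratic BSDE}\label{sec:bsde}

We minimize $J$ over all strategies, with no admissibility constraint, and read
off the solution of \eqref{eq:bsde} from the minimizer.

\subsection{The coercivity estimate}

Lower bounds on the remaining cost are commonly derived from H\"older's
inequality; see \cite[Section 4.2]{Nutz10} for a dual formulation. The version
below also controls the size of the strategy.

\begin{lemma}\label{lem:key}
There is a constant $K_0$ such that, for every strategy $\pi$ and every
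$u\in[t,T]$,
\begin{equation}\label{eq:key}
1+\Ex\Big[\int_u^T|\pi|^2ds\,\Big|\,\FM_u\Big]\le K_0\,J(\pi;u).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:logX} and \eqref{eq:N},
$(X^\pi)^{1/2}=N[\frac12\sigma\pi,\frac12\ln(1-\pi)]\exp(\int_t^\cdot\delta\,ds)$,
where
\[
\delta=\frac r2+\sum_{i=1}^n\Big\{\frac12(\mM_i+\lM_i-r)\pi_i
-\frac18\sigma_i^2\pi_i^2+\lM_i\big(\sqrt{1-\pi_i}-1\big)\Big\}.
\]
Since $\sqrt{1-y}-1\le-y/2$ and $\mM$ is bounded, $\delta\le K_1-c|\pi|^2$ with
constants $K_1,c>0$ independent of $\pi$. Put $R=X^\pi(T)/X^\pi(u)$ and
$S=c\int_u^T|\pi|^2ds$. The supermartingale property of $N$ gives
$\Ex[R^{1/2}e^S|\FM_u]\le e^{K_1T}$. By $e^y\ge1+y$ and the inequalities of
Bernoulli and H\"older,
\begin{align*}
1+\theta\,\Ex[S|\FM_u]&\le\Ex\big[e^{\theta S/(1+\theta)}\big|\FM_u\big]^{1+\theta}\\
&\le\Ex\big[R^{1/2}e^S\big|\FM_u\big]^\theta\,\Ex\big[R^{-\theta/2}\big|\FM_u\big]
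\le e^{\theta K_1T+\|\chi\|_\infty}J(\pi;u).\qedhere
\end{align*}
\end{proof}

When $J(\pi)<\infty$, we write $G^\pi$ for the c\`adl\`ag $\Px$-martingale
\[
G^\pi(u)=\Ex\big[e^\chi X^\pi(T)^{-\gamma}\big|\FM_u\big]=X^\pi(u)^{-\gamma}J(\pi;u).
\]

\begin{lemma}\label{lem:finite}
If $J(\pi)<\infty$, then $(X^\pi)^{-\gamma}\le K_0G^\pi$ on $[t,T]$, and $\pi$ is
regular.
\end{lemma}

\begin{proof}
The inequality follows from \eqref{eq:key} and right continuity. Since $H_i$ has
intensity $a_i\lM_i$ and $X^\pi(\tau_i)=X^\pi(\tau_i-)(1-\pi_i(\tau_i))$,
optional stopping gives
\[
\Ex\int_t^TX^\pi(u-)^{-\gamma}(1-\pi_i)^{-\gamma}a_i\lM_i\,du
=\Ex\big[X^\pi(\tau_i)^{-\gamma}\idc_{\{t<\tau_i\le T\}}\big]\le K_0J(\pi).
\]
Almost every path of $X^\pi$ is bounded, so $\pi$ is regular.
\end{proof}

\subsection{Existence of a minimizer}

\begin{lemma}\label{lem:min}
Some strategy $\hat\pi$ minimizes $J$ over all strategies, and
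$J(\hat\pi)<\infty$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ be the Hilbert space of predictable $\R^n$-valued processes with
$\Ex\int_t^T|\pi|^2du<\infty$. By ({\bf N}), strategies that agree a.e.\ have the
same cost. We have $\inf J\le J(0)<\infty$. For a real number $m>\inf J$, let
$\mathcal C_m$ be the nonempty set of strategies with $J(\pi)\le m$. It is a
bounded subset of $\mathcal H$ by \eqref{eq:key}. It is convex, because
$\ln X^\pi(T)$ is concave in $\pi$ by \eqref{eq:logX}.

It is also closed. Let $\pi^k\in\mathcal C_m$ converge to $\pi$ in $\mathcal H$.
Along a subsequence, $\pi^k\to\pi$ a.e., and the $du$ and $d\WM_i$ integrals over
$[t,T]$ in \eqref{eq:logX} converge a.s.\ to those of $\pi$. We may assume that
$\pi_i\le1$, and that $\pi_i=0$ where $a_i=0$. By ({\bf N}),
$\pi_i^k(\tau_i)\to\pi_i(\tau_i)$ a.s.\ on $\{t<\tau_i\le T\}$. Hence
$X^{\pi^k}(T)^{-\gamma}$ converges a.s.\ to the value that \eqref{eq:logX} gives
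for $\pi$, understood as $+\infty$ if $\pi_i(\tau_i)=1$ for some $i$. By Fatou's
lemma, this limit multiplied by $e^\chi$ has expectation at most $m$. It is
therefore finite a.s., and ({\bf N}) shows that $\pi_i<1$ a.e. Thus
$\pi\in\mathcal C_m$.

The sets $\mathcal C_m$ are consequently weakly compact. They are nested, so
they have a common element $\hat\pi$.
\end{proof}

\subsection{From the minimizer to the solution}

Following \cite{BLY}, let $\mathcal S_t^\infty$ be the space of bounded adapted
c\`adl\`ag processes on $[t,T]$. Let $\mathbb H^2_{t,\rm BMO}$ be the space of
predictable $Z$ for which $\Ex^*[\int_\nu^T|Z|^2du|\FM_\nu]$ is bounded uniformly
over stopping times $\nu$ with values in $[t,T]$.

\begin{theorem}\label{thm:exist}
Assume {\rm({\bf H})}. For every $\theta>0$ and every bounded $\FM_T$-measurable
$\chi$, BSDE \eqref{eq:bsde} has a solution
$(Y,Z,V)\in\mathcal S_t^\infty\times\mathbb H^2_{t,\rm BMO}\times L_t^2$, and $V$
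is bounded.
\end{theorem}

\begin{proof}
Take $\hat\pi$ from Lemma~\ref{lem:min}. It is regular by Lemma~\ref{lem:finite}.
Define the semimartingale
\[
Y=\ln G^{\hat\pi}+\gamma\ln X^{\hat\pi}.
\]
Then $e^{Y(u)}=J(\hat\pi;u)$ and $Y(T)=\chi$.

\emph{Step 1: $Y$ is bounded.} Lemma~\ref{lem:finite} gives $Y\ge-\ln K_0$. Fix
$u$ and let $D=\{Y(u)>\|\chi\|_\infty\}$. The strategy
$\pi'=\hat\pi\,(1-\idc_D\idc_{(u,T]})$ holds only the bond after time $u$ on $D$.
Since $r\ge0$,
\[
0\le J(\pi')-J(\hat\pi)\le
\Ex\big[\idc_DX^{\hat\pi}(u)^{-\gamma}\big(e^{\|\chi\|_\infty}-e^{Y(u)}\big)\big].
\]
So $\Px(D)=0$, and $Y\le\|\chi\|_\infty$ by right continuity. By
Theorem~\ref{thm:rep}(ii), $Y$ has a decomposition \eqref{eq:dec} with $V$
bounded.

\emph{Step 2: $A=\int_t^\cdot h(\hat\pi)\,ds$.} The process
$\Theta=\exp(A-\int_t^\cdot h(\hat\pi)ds)$ is predictable and of finite
variation. By \eqref{eq:fact}, $N^{\hat\pi}\Theta=e^{-Y(t)}G^{\hat\pi}$ is a
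$\Px$-martingale. Integration by parts gives
$d(N^{\hat\pi}\Theta)=\Theta\,dN^{\hat\pi}+N^{\hat\pi}_-\,d\Theta$
\cite[I.4.49]{JS}. Thus $\int N^{\hat\pi}_-d\Theta$ is a predictable local
martingale of finite variation, and it vanishes. As $N^{\hat\pi}_->0$, we get
$\Theta\equiv1$.

\emph{Step 3: $h(\hat\pi)=f$ a.e.} Let $\pi^*$ be the maximizer from
Lemma~\ref{lem:driver}, and apply \eqref{eq:fact} to it at time $T$. Since
$N^{\pi^*}$ is a supermartingale,
\[
\Ex\Big[e^\chi X^{\pi^*}(T)^{-\gamma}\exp\int_t^T\big(f-h(\hat\pi)\big)ds\Big]
=\Ex\big[e^{Y(t)}N^{\pi^*}(T)\big]\le\Ex\big[e^{Y(t)}\big]=J(\hat\pi).
\]
But $f\ge h(\hat\pi)$, so the left side is at least $J(\pi^*)$, which is at least
$J(\hat\pi)$. Equality holds throughout, and this forces $f=h(\hat\pi)$ a.e.
Hence $(Y,Z,V)$ solves \eqref{eq:bsde}.

\emph{Step 4: $Z\in\mathbb H^2_{t,\rm BMO}$.} For a stopping time $\nu$ in
$[t,T]$, let $\nu_k=T\wedge\inf\{u\ge\nu:\int_\nu^u|Z|^2ds\ge k\}$. By
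\eqref{eq:fbound} and \eqref{eq:bsde},
\[
\kappa\,\Ex^*\Big[\int_\nu^{\nu_k}|Z|^2ds\,\Big|\,\FM_\nu\Big]
\le KT-\Ex^*\big[Y(\nu_k)-Y(\nu)\big|\FM_\nu\big]\le KT+2\|Y\|_\infty .
\]
Now let $k\to\infty$.
\end{proof}

\begin{remark}\label{rem:reg}
In \cite{BLY}, the results are stated for the shifted driver
$f(u,\xi,v)-f(u,0,0)$. By \eqref{eq:fbound}, $f(u,0,0)$ is bounded, and so is
$\zeta=\int_t^Tf(u,0,0)\,du$. A triple $(Y,Z,V)$ solves \eqref{eq:bsde} if and
only if $(Y-\int_t^\cdot f(u,0,0)\,du,Z,V)$ solves the shifted equation with
terminal value $\chi-\zeta$. The control problem corresponds to the terminal
value $-\zeta$, while \cite[(5.1)]{BLY} is written with $\zeta$. Since $\chi$ is
arbitrary, our results cover both. The solution in \cite{BLY} is obtained as a
limit of truncated solutions. We neither use nor reprove that convergence, but
Proposition~\ref{prop:unique} shows that the two constructions give the same
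triple.
\end{remark}

\section{Optimal strategy and uniqueness}\label{sec:opt}

The next theorem applies to any bounded solution, not only to the one just
constructed. This is what will give uniqueness.

\begin{theorem}\label{thm:opt}
Assume {\rm({\bf H})} and $\theta>0$. Let $(Y,Z,V)$ be a bounded solution of
\eqref{eq:bsde}, and let $\pi^*(u)$ be the maximizer of $h(\,\cdot\,;u,Z(u),V(u))$
from Lemma~\ref{lem:driver}.
\begin{itemize}
\item[\rm(i)] Every strategy with $J(\pi)<\infty$ is admissible, and
$J(\pi^*)<\infty$.
\item[\rm(ii)] $J(\pi;u)\ge e^{Y(u)}=J(\pi^*;u)$ for all admissible $\pi$ and all
$u\in[t,T]$.
\item[\rm(iii)] If $J(\pi)=J(\pi^*)$ for a strategy $\pi$, then $\pi=\pi^*$ a.e.
\end{itemize}
In particular, for $\chi=0$ and $t=0$, the strategy $\pi^*$ is admissible and is
the unique maximizer of the risk-sensitive criterion \eqref{eq:crit}, even among
all strategies. The optimal value is $\ln x-\frac2\theta Y(0)$.
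\end{theorem}

\begin{proof}
Here $A=\int_t^\cdot f\,ds$. For regular $\pi$, \eqref{eq:fact} therefore reads
\begin{equation}\label{eq:ver}
e^Y(X^\pi)^{-\gamma}=e^{Y(t)}N^\pi\exp\int_t^\cdot\big(f-h(\pi)\big)ds,
\qquad f-h(\pi)\ge0 .
\end{equation}

(i) If $J(\pi)<\infty$, then $\pi$ is regular by Lemma~\ref{lem:finite}. That
lemma and \eqref{eq:ver} give
\[
0<N^\pi\le e^{2\|Y\|_\infty}(X^\pi)^{-\gamma}\le e^{2\|Y\|_\infty}K_0\,G^\pi .
\]
The local martingale $N^\pi$ is thus dominated by a uniformly integrable
martingale. So it is a $\Px$-martingale, and $\pi$ is admissible. For $\pi^*$,
the integral in \eqref{eq:ver} vanishes, and
$J(\pi^*)=\Ex[e^{Y(t)}N^{\pi^*}(T)]\le\Ex[e^{Y(t)}]<\infty$.

(ii) Dividing \eqref{eq:ver} at time $T$ by \eqref{eq:ver} at time $u$, we get
\begin{equation}\label{eq:gap}
J(\pi;u)=e^{Y(u)}\,\Ex\Big[\frac{N^\pi(T)}{N^\pi(u)}
\exp\int_u^T\big(f-h(\pi)\big)ds\,\Big|\,\FM_u\Big].
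\end{equation}
For admissible $\pi$ this is at least $e^{Y(u)}$, with equality for $\pi^*$.

(iii) Such a $\pi$ is admissible by (i), and $J(\pi;t)=e^{Y(t)}$ a.s.\ by (ii).
Then \eqref{eq:gap} forces $h(\pi)=f$ a.e., and the maximizer in
Lemma~\ref{lem:driver} is unique.

The last assertion follows from \eqref{eq:crit}, since $\FM_0$ is trivial.
\end{proof}

\begin{proposition}\label{prop:unique}
Under the assumptions of Theorem~\ref{thm:exist}, BSDE \eqref{eq:bsde} has
exactly one bounded solution. In particular, it has exactly one solution in
$\mathcal S_t^\infty\times\mathbb H^2_{t,\rm BMO}\times L_t^2$.
\end{proposition}

\begin{proof}
Let $(Y^j,Z^j,V^j)$, $j=1,2$, be bounded solutions, with maximizers $\pi^j$. By
Theorem~\ref{thm:opt}(i), $\pi^1$ has finite cost, so it is also admissible for
the second solution. Part (ii) gives $e^{Y^1(u)}=J(\pi^1;u)\ge e^{Y^2(u)}$. By
symmetry and right continuity, $Y^1=Y^2$. The uniqueness of the decomposition
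\eqref{eq:dec} then yields $(Z^1,V^1)=(Z^2,V^2)$ a.e.
\end{proof}

\appendix
\section{Proof of an auxiliary result}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:Pstar}]
A short argument is needed because $\lambda_i^{-1}$ may be unbounded. We work in
the filtration $\Fx$. Let $\Gamma^c$ and $\Gamma^d$ be the two terms of
\eqref{eq:Gamma}, including the sign, so that
$\Ec(\Gamma)=\Ec(\Gamma^c)\Ec(\Gamma^d)$. By Novikov's criterion,
$d\Px'=\Ec(\Gamma^c)_T\,d\Px$ defines a probability measure. Each $\Upsilon_i$ is
still a $\Px'$-martingale, because $[\Gamma^c,\Upsilon_i]=0$. Put
$Q=\prod_i(1+\int_0^\cdot\lambda_i^{-1}dH_i)$. Then
\[
Q\exp\Big(-\sum_{i=1}^n\int_0^\cdot a_i\,ds\Big)
=\Ec\Big(\sum_{i=1}^n\int_0^\cdot\lambda_i^{-1}d\Upsilon_i\Big)
\]
is a positive $\Px'$-local martingale, so $Q(T)$ is $\Px'$-integrable. Moreover,
\[
0<\Ec(\Gamma^d)_u=\exp\Big(\sum_{i=1}^n\int_0^ua_i(\lambda_i-1)\,ds\Big)
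\prod_{i:\,0<\tau_i\le u}\lambda_i(\tau_i)^{-1}\le e^{nCT}Q(T).
\]
Hence $\Ec(\Gamma^d)$ is a $\Px'$-martingale, and $\Px^*$ is a probability
measure equivalent to $\Px$.

By Girsanov's theorem, under $\Px^*$ the processes
$W_i+\int_0^\cdot a_i\sigma_i^{-1}(\mu_i+\lambda_i)\,ds$ form an $n$-dimensional
Brownian motion, and $H_i$ has intensity $a_i$. Stopping the $i$-th component at
$\tau_i$ gives $\Wo_i$. Finally,
\[
\frac{d\Px}{d\Px^*}
=\Ec\Big(\sum_{i=1}^n\int_0^\cdot\sigma_i^{-1}(\mu_i+\lambda_i)\,d\Wo_i\Big)_T
\cdot\frac1{\Ec(\Gamma^d)_T}.
\]
By ({\bf H}), the first factor has all moments under $\Px^*$, and the second is
bounded.
\end{proof}

\end{document}
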